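# Optimal Versus Greedy Algorithms for $L_1$-subspace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether computing $K$ maximum-projection $L_1$ principal components jointly and optimally gives a better estimate of the signal subspace than computing them one at a time. For elliptically distributed data of fixed dimension, it gives a worse one. We derive the large-sample law of the jointly optimal solution, whose components have in general no deterministic limit when $K\ge3$. For every spectrum with distinct signal eigenvalues $\lambda_1>\dots>\lambda_K$, its subspace has strictly larger asymptotic error than the greedy subspace, and strictly larger worst-case sensitivity to an outlier. The error ratio is at most $\frac2\pi+(1-\frac2\pi)\frac{\lambda_1}{\lambda_K}$, and this bound is sharp. We then let the eigenvalues separate. The greedy subspace remains consistent uniformly, while the optimal one is guaranteed to be consistent only when the sample size greatly exceeds $\sqrt{\lambda_1\lambda_2}/\lambda_K$. Below this threshold it can leave $K-1$ dimensions undetermined, or locate a weak source no better than a single snapshot does.

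## I. Introduction

Principal-component analysis (PCA) by $L_1$ projection maximization is a popular outlier-resistant substitute for the singular-value decomposition (SVD). Unlike the SVD, it is not scalable: the best $K$ components are not obtained by adding one to the best $K-1$. There are therefore two $L_1$ subspaces. The *greedy* one is built by extracting a component, deflating the data, and repeating [2]. The *joint* one maximizes the metric over all $K$ components at once.

Markopoulos, Karystinos, and Pados [1] showed how to compute the joint subspace of $N$ samples of dimension $D$ exactly, at cost $\mathcal O(N^{DK-K+1})$. Their single-component algorithm gives the greedy subspace at cost $\mathcal O(KN^D)$. Considerable effort has also gone into approximating the joint optimum [3]–[5]. The joint solution has, by definition, the larger metric. In signal processing, however, the metric serves to find a subspace, and it does not seem to have been asked which of the two solutions is closer to it.

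We answer this question for elliptical data, which include Gaussian and heavy-tailed compound-Gaussian data.

- The joint subspace is asymptotically less accurate than the greedy one, by a factor whose worst case we determine exactly (Propositions 2 and 3).
- It is also more sensitive to a worst-case outlier (Proposition 4).
- It has a near–far problem that the greedy subspace does not have. Strengthening some sources raises the number of samples needed to find the others (Propositions 5–7).

The cause is that joint maximization gives all components equal variance. A weak source must then be recovered by cancellation among sign patterns that the strong sources dominate, and the quantization noise does not cancel.

Section II sets up the model. Section III treats a fixed covariance matrix and Section IV treats sources of widely different power. Section V evaluates the formulas on examples, and Section VI concludes.

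## II. Problem Statement

Let $X=[x_1\ \dots\ x_N]$ have independent columns distributed as $x=\Sigma^{1/2}z$. The vector $z\in\mathbb R^D$ is spherically symmetric, with $\mathrm E\,zz^T=I$ and $\Pr(z=0)=0$. Let $m$ be the mean absolute value of a coordinate of $z$, so that $m^2=2/\pi$ for Gaussian data. The law of $z$ and the integers $2\le K<D$ are fixed.

The two estimators are
$$
\begin{aligned}
\mathcal P_J:\quad & R_J\in\arg\max_{R\in\mathbb R^{D\times K},\ R^TR=I}\|X^TR\|_1,\\
\mathcal P_G:\quad & R_G=[r_1\ \dots\ r_K],\qquad r_k\in\arg\max_{\|r\|=1,\ r\perp r_1,\dots,r_{k-1}}\|X^Tr\|_1 .
\end{aligned}
$$
Here $\|\cdot\|_1$ is the entrywise norm, $\|\cdot\|$ is the Euclidean or spectral norm, and ties are broken arbitrarily. Both estimators commute with rotations, so we take
$$\Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad \Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_K),\qquad \lambda_1\ge\dots\ge\lambda_K>\lambda_{K+1}\ge\dots\ge\lambda_D>0 .$$
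Write $\bar\lambda=\frac1K\sum_{k\le K}\lambda_k$, and let $\Pi$ project onto the signal subspace $\operatorname{span}(e_1,\dots,e_K)$. We judge an estimate by its excess mean-square fit error and by its squared distance from that subspace,
$$\mathcal E_1(R)=\mathrm E\|x-RR^Tx\|^2-\mathrm E\|x-\Pi x\|^2,\qquad \mathcal E_2(R)=\tfrac12\|RR^T-\Pi\|_F^2 .$$
When the top $K\times K$ block $V$ of $R$ is invertible, we write $R=\begin{bmatrix}I\\Y\end{bmatrix}V$ and index the rows of $Y$ by $j>K$. Then $\mathcal E_2\le\|Y\|_F^2$ and
$$\mathcal E_a(R)=\sum_{j>K}\sum_{k\le K}(\lambda_k-\lambda_j)^{2-a}Y_{jk}^2+\mathcal O(\|Y\|^4),\qquad a=1,2.\tag{1}$$

All randomness enters through the field
$$h(p)=\frac1{mN}\sum_{n=1}^Nz_n\operatorname{sgn}(p^Tz_n)-\frac p{\|p\|},\qquad p\neq0,$$
where $\operatorname{sgn}0=0$. It has mean zero, depends only on the direction of $p$, and does not involve $\Sigma$. For a matrix $R$ with orthonormal columns $r_k$, put
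$$\sigma_k=\|\Sigma^{1/2}r_k\|,\quad \theta_k=\Sigma^{1/2}r_k/\sigma_k,\quad \Delta=\operatorname{diag}(\sigma_k),\quad \Theta=[\theta_1\dots\theta_K],\quad H=[h(\theta_1)\dots h(\theta_K)].$$
Subscripts $1$ and $2$ on $\Theta$ and $H$ denote the first $K$ rows and the remaining rows. With $\psi(p)=p^Th(p)$, we have
$$\Phi(R):=\frac{\|X^TR\|_1}{mN}=\sum_k\big[\sigma_k+\psi(\Sigma^{1/2}r_k)\big],\qquad \psi(p+q)-\psi(p)=\int_0^1q^Th(p+tq)\,dt.\tag{2}$$

We use four standard facts.

(i) The functions $z\mapsto (e_i^Tz)\operatorname{sgn}(\theta^Tz)$ form a VC-subgraph class with square-integrable envelope, and they are $L^2$-continuous in $\theta$. Hence $\sqrt N h$ converges weakly, in the uniform norm on the unit sphere, to a continuous, odd, centered Gaussian field $g$ [14, Secs. 2.5–2.6]. By almost sure representation [14, Sec. 1.10], we may assume in proofs of limit laws that $\sqrt Nh\to g$ uniformly, almost surely.

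(ii) For such a class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of an envelope [14, Th. 2.14.1]. If $\|\theta-e_1\|\le t$, then $\operatorname{sgn}(\theta^Tz)$ differs from $\operatorname{sgn}(e_1^Tz)$ only when $|e_1^Tz|\le t\|z\|$. This event has probability $\mathcal O(t)$ and is independent of $\|z\|$. Therefore, over unit vectors $\theta$,
$$\mathrm E\sup_\theta\|h(\theta)\|=\mathcal O(N^{-1/2}),\qquad \mathrm E\sup_{\|\theta-e_1\|\le t}\|h(\theta)-h(e_1)\|=\mathcal O\big(\sqrt{t/N}\big).\tag{3}$$

(iii) Restrict $g$ to the unit sphere of $\operatorname{span}(e_1,\dots,e_p)$, where $2\le p<D$. There the coordinate fields $g_j$, $j>p$, are independent of one another and of $(g_1,\dots,g_p)$, because negating the $j$th coordinate of $z$ shows that the cross-covariances vanish. The direction of the first $p$ coordinates of $z$ is uniform and independent of the other coordinates, so the arcsine law gives
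$$\mathrm E\,g_j(\theta)g_j(\theta')=\frac1{m^2}\cdot\frac2\pi\arcsin(\theta^T\theta'),\qquad j>p.\tag{4}$$

(iv) A continuous Gaussian process on a compact metric space, whose increments between distinct points have nonzero variance, has almost surely a unique maximizer [15, Lemma 2.6].

## III. The $L_1$ Subspaces at Fixed Source Powers

In this section we first obtain an exact equation for the error of either estimator. We then review what is known, derive the limit laws, and compare them.

### A. An Exact Equation for the Estimation Error

*Proposition 1:* Let $A=X\operatorname{sgn}(X^TR)/(mN)=\Sigma^{1/2}(\Theta+H)$. Then $A=RS$, where $S$ is symmetric if $R=R_J$ and upper triangular if $R=R_G$. In both cases, when $V$ is invertible,
$$Y\Lambda_1^{1/2}(\Theta_1+H_1)=\Lambda_2^{1/2}(\Theta_2+H_2),\tag{5}$$
or equivalently
$$Y\Lambda_1-\Lambda_2Y=\big(\Lambda_2^{1/2}H_2-Y\Lambda_1^{1/2}H_1\big)\Delta V^{-1}.\tag{6}$$

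*Proof:* As in [1], $\Phi(R')\ge\operatorname{tr}(R'^TA)$ for all $R'$, with equality at $R$. So $R_J$ maximizes a linear function under the orthonormality constraint, and the Lagrange condition is $A=RS$ with $S$ symmetric.

Likewise, the $k$th column of $R_G$ maximizes $r^TAe_k$ over unit vectors orthogonal to the preceding columns. Thus $Ae_k\in\operatorname{span}(r_1,\dots,r_k)$.

In both cases $[-Y\ \ I]A=0$, which is (5). Multiplying by $\Delta V^{-1}$ gives (6). ∎

### B. Existing Results in Literature

The greedy estimator is projection-pursuit PCA [7] with the mean absolute value as index. Limit laws and influence functions for projection-pursuit PCA were obtained in [8], [9]. The greedy halves of Propositions 2 and 4 are instances of that theory, rederived here in a line each. For Gaussian data they give $\pi/2$ times the asymptotic error of the SVD [10].

Much less is known about the joint estimator. Its connection to independent-component analysis of whitened data was studied in [11]. Rotations that balance variances are familiar from binary hashing [12], [13]. Le and Markopoulos [6] observed that joint $L_1$-PCA balances its components, and they chose the greedy method in an application where individual components mattered more than the subspace. We know of no earlier limit law for the joint estimator, nor of a proof that either method estimates the subspace better.

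### C. The Limit Law of the Optimal Solution

For the rest of this section, $\Sigma$ is fixed and $\lambda_1>\dots>\lambda_K$. Define
$$\mathcal M=\{Q\in O(K):\ \text{every diagonal entry of }Q^T\Lambda_1Q\text{ equals }\bar\lambda\},$$
which is nonempty by the Schur–Horn theorem. For $Q\in\mathcal M$, let
$$\Gamma(Q)=\frac{2\bar\lambda}\pi\,Q\,\arcsin\!\big[Q^T\Lambda_1Q/\bar\lambda\big]\,Q^T,\tag{7}$$
with the arcsine taken entrywise.

*Proposition 2:* Let $N\to\infty$.

(a) Modulo the order and signs of its columns, $R_J$ converges in distribution to $\begin{bmatrix}Q_*\\0\end{bmatrix}$, where $Q_*$ is a random matrix whose support is all of $\mathcal M$.

(b) For either estimator, $\sqrt N\,Y$ converges in distribution to the matrix with rows
$$\frac{\sqrt{\lambda_j}}m\ \xi_j^T(\Lambda_1-\lambda_jI)^{-1},\qquad j>K.$$
For $R_G$, the $\xi_j$ are independent $\mathcal N(0,\Lambda_1)$. For $R_J$, they are independent $\mathcal N(0,\Gamma(Q_*))$ given $Q_*$.

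*Proof:* (a) By the Cauchy–Schwarz and Ky Fan inequalities,
$$\sum_k\sigma_k\le\big(K\operatorname{tr}R^T\Sigma R\big)^{1/2}\le K\sqrt{\bar\lambda},\tag{8}$$
with equality throughout exactly when $R=\begin{bmatrix}Q\\0\end{bmatrix}$ with $Q\in\mathcal M$. Since $h\to0$ uniformly, every limit point of $R_J$ has this form.

By (2) and (8), the sum $\sum_k\psi(\Sigma^{1/2}r_k)$ is at least as large at $R_J$ as at any matrix of this form. Multiplying by $\sqrt N$, we see that every limit point maximizes
$$G(Q)=\sum_k\theta_k^Tg(\theta_k)$$
over $\mathcal M$.

Suppose $G(Q)-G(Q')$ has zero variance. Then $\sum_k|\theta_k^Tz|-\sum_k|\theta_k'^Tz|$, which has mean zero, vanishes almost surely. By homogeneity and continuity it vanishes identically. The two sums thus fail to be differentiable on the same hyperplanes, so $Q$ and $Q'$ agree up to order and signs. Fact (iv), applied on the quotient space, gives a unique maximizer $Q_*$, and convergence follows.

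It remains to find the support. On the sphere of the signal subspace, the Cameron–Martin space of $\theta\mapsto\theta^Tg(\theta)$ contains all functions $\theta\mapsto\operatorname{Cov}(|\theta^Tz|,f(z))$ with $f\in L^2$. The cosine transform multiplies each spherical harmonic of even degree by a nonzero constant [18, Sec. 3.4]. Taking $f$ to be such a harmonic of $\Pi z/\|\Pi z\|$, we conclude that the support of this process contains every continuous even function, up to an additive constant.

Given $Q^0\in\mathcal M$, take $\varphi(\theta)=-\min_{k,\pm}\|\theta\pm\theta_k^0\|$. Since the $\theta_k$ are linearly independent, $\sum_k\varphi(\theta_k)$ is maximized on $\mathcal M$ only at $Q^0$, up to order and signs. By compactness, functions uniformly near $\varphi$ have their maximizers near $Q^0$. So $Q^0$ is in the support.

(b) For $R_J$ we have $Y\to0$, $\Delta\to\sqrt{\bar\lambda}\,I$ and $V\to Q_*$. By (6), row $j$ of $\sqrt N(Y\Lambda_1-\Lambda_2Y)$ tends to
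$$\sqrt{\lambda_j\bar\lambda}\ [g_j(\theta_1)\ \dots\ g_j(\theta_K)]\,Q_*^T ,$$
where the $\theta_k$ are those of $Q_*$. The matrix $Q_*$ depends only on $g_1,\dots,g_K$ on the signal sphere. Fact (iii) with $p=K$ now gives the claim.

For $R_G$, uniform convergence and induction on $k$ give $r_k\to\pm e_k$. The same row then tends to $\sqrt{\lambda_j}\,[g_j(e_1)\ \dots\ g_j(e_K)]\Lambda_1^{1/2}$, and (4) applies again. ∎

The set $\mathcal M$ is usually a continuum. The map $Q\mapsto\operatorname{diag}(Q^T\Lambda_1Q)$ has rank $K-1$ unless $Q^T\Lambda_1Q$ is block diagonal after a permutation. Hence, if no nonempty proper subset of $\lambda_1,\dots,\lambda_K$ has mean $\bar\lambda$, then $\mathcal M$ is a manifold of dimension $(K-1)(K-2)/2$. For $K\ge3$, two arbitrarily long records from the same source therefore need not give similar optimal components.

### D. Comparison of the Two Estimators

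By (1) and Proposition 2, $N\mathcal E_a$ converges in distribution to
$$Z_a=\frac1{m^2}\sum_{j>K}\lambda_j\,\xi_j^T(\Lambda_1-\lambda_jI)^{-a}\xi_j .$$
We write $Z_a^J$ and $Z_a^G$ for the joint and greedy limits.

*Proposition 3:* For $a=1,2$,
$$1<\frac{\mathrm E\,Z_a^J}{\mathrm E\,Z_a^G}\le\frac2\pi+\Big(1-\frac2\pi\Big)\frac{\lambda_1}{\lambda_K}.\tag{9}$$
For each value of $\lambda_1/\lambda_K$, the right side is the supremum of the ratio over $K$, $D$ and the spectrum. Moreover, $\mathrm E\,\varphi(Z_a^J)\ge\mathrm E\,\varphi(Z_a^G)$ for every nondecreasing convex $\varphi$.

*Proof:* We condition on $Q_*=Q$ and put $T=Q^T\Lambda_1Q$ and $\rho=T/\bar\lambda$. Write $\frac2\pi\arcsin t=\sum_{i\ge0}\alpha_it^{2i+1}$, where $\alpha_i>0$, $\sum_i\alpha_i=1$ and $\alpha_0=2/\pi$. With $\circ$ denoting the entrywise product,
$$\Gamma=Q(T\circ\Omega)Q^T,\qquad \Omega=\sum_{i\ge0}\alpha_i\,\rho^{\circ2i}.$$
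By the Schur product theorem, $\Omega$ is a correlation matrix. Its off-diagonal entries are less than $1$ because $\rho$ is nonsingular.

*Lower bound.* We use the majorization property of Schur products due to Bapat and Sunder [16], in the following form. Let $P_i$ project onto the eigenvectors $Q^Te_i,\dots,Q^Te_K$ of $T$. The matrix $P_i\circ\Omega$ lies between $0$ and $I$ and has trace $K-i+1$. By Ky Fan's principle,
$$d_i:=\sum_{k\ge i}(\Gamma_{kk}-\lambda_k)=\operatorname{tr}\big((P_i\circ\Omega)T\big)-\sum_{k\ge i}\lambda_k\ \ge\ 0,$$
where the sums end at $k=K$.

If $d_K=0$, then $P_K\circ\Omega=P_K$, since $\lambda_K$ is a simple eigenvalue. This forces $P_K$ to be diagonal, so a diagonal entry of $T$ equals $\lambda_K\neq\bar\lambda$, a contradiction. Thus $d_K>0$.

For $j>K$, the weights $w_k=(\lambda_k-\lambda_j)^{-a}$ increase strictly with $k$. Summation by parts gives, for every $i\le K$,
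$$\sum_{k\ge i}w_k(\Gamma_{kk}-\lambda_k)=w_id_i+\sum_{l>i}(w_l-w_{l-1})d_l>0.\tag{10}$$
The case $i=1$ proves the left side of (9).

*Convex losses.* The products $w_k\lambda_k$ also increase with $k$. So, with $W=\operatorname{diag}(w_k)$, (10) shows that the eigenvalues of $W^{1/2}\Gamma W^{1/2}$ weakly majorize $(w_k\lambda_k)_k$. The $j$th term of $Z_a$ is a multiple of a sum of independent $\chi^2_1$ variables, with the former coefficients for $R_J$ and the latter for $R_G$. As a function of these coefficients, $\mathrm E\,\varphi(Z_a)$ is symmetric, convex and nondecreasing. It is therefore monotone under weak majorization [17, Ch. 3], and we apply this to one $j$ at a time.

*Upper bound.* Separating the term $i=0$ gives
$$\Gamma=\tfrac2\pi\Lambda_1+\big(1-\tfrac2\pi\big)Q(T\circ\Omega')Q^T$$
for a correlation matrix $\Omega'$. Since $T\preceq\lambda_1I$, also $T\circ\Omega'\preceq\lambda_1I$. This proves the right side of (9).

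*Sharpness.* Consider (7) at $\Lambda_1=\operatorname{diag}(\beta,\dots,\beta,1)$ with $\beta>1$. Then $T=\beta I-(\beta-1)vv^T$, and the constant diagonal forces $v_k^2=1/K$. For every $Q\in\mathcal M$,
$$\Gamma_{KK}=\bar\lambda\Big[1-\frac{2(K-1)}\pi\arcsin\frac{\beta-1}{K\bar\lambda}\Big].\tag{11}$$
This tends to $\frac2\pi+(1-\frac2\pi)\beta$ as $K\to\infty$. By compactness and continuity, (11) holds to any desired accuracy, uniformly on $\mathcal M$, for nearby distinct eigenvalues with the same $\lambda_1$ and $\lambda_K$. Finally, take $D=K+1$ and let $\lambda_{K+1}\uparrow\lambda_K$. The ratio in (9) then tends to $\mathrm E\,\Gamma_{KK}/\lambda_K$. ∎

The proof also gives $\frac2\pi\lambda_1\le\Gamma_{11}\le\lambda_1$. Joint optimization can thus help along the strongest direction, but the losses along the weaker directions always outweigh the gain.

One might expect better outlier resistance in return. To test this, replace the sample by the nominal distribution plus a point mass of weight $\epsilon$ at
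$$o=\begin{bmatrix}u\\s\end{bmatrix},\qquad u\in\mathbb R^K,\quad s=(s_j)_{j>K}.$$
That is, replace $\|X^Tr\|_1$ by $\mathrm E|x^Tr|+\epsilon|o^Tr|$ in $\mathcal P_J$ and $\mathcal P_G$.

*Proposition 4:* Fix $s\ne0$ and $a\in\{1,2\}$, and put $w_k=m^{-2}\sum_{j>K}s_j^2(\lambda_k-\lambda_j)^{-a}$. Then
$$\sup_u\ \limsup_{\epsilon\downarrow0}\frac{\mathcal E_a(R_G)}{\epsilon^2}\ \le\ \sum_k\lambda_kw_k\ <\ \bar\lambda\sum_kw_k\ \le\ \sup_u\ \liminf_{\epsilon\downarrow0}\frac{\mathcal E_a(R_J)}{\epsilon^2}.$$
The ratio of the two middle terms is unbounded as $\lambda_1\to\infty$.

*Proof:* As before, $Y\to0$ for both estimators. The proof of Proposition 1 applies with $A=m\Sigma R\Delta^{-1}+\epsilon\,ob^T$, where $b=\operatorname{sgn}(R^To)$. It gives
$$m(Y\Lambda_1-\Lambda_2Y)=\epsilon\,(s-Yu)\,y^T,\qquad y=V^{-T}\Delta b .$$
By (1), $\mathcal E_a/\epsilon^2=\sum_kw_ky_k^2+o(1)$.

For $R_G$, $r_k\to\pm e_k$, so $y_k^2\le\lambda_k+o(1)$. This is the first inequality. The second is Chebyshev's sum inequality.

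For the third, take $Q^0\in\mathcal M$ and $b^0\in\{\pm1\}^K$, and let $u$ be any positive multiple of $Q^0b^0$. As in Proposition 2(a), every limit point of $V$ maximizes $\|Q^Tu\|_1$ over $\mathcal M$. This maximum is $\sqrt K\|u\|$, attained at $Q^0$. Hence $(Vb)^Tu\to\sqrt K\|u\|$ while $\|Vb\|\le\sqrt K$, which forces $Vb\to Q^0b^0$. Thus $y\to\sqrt{\bar\lambda}\,Q^0b^0$. The average of $(Q^0b^0)_k^2$ over $b^0$ is $1$ for each $k$, so some $b^0$ gives a limit of at least $\bar\lambda\sum_kw_k$.

As $\lambda_1\to\infty$, the sum $\sum_k\lambda_kw_k$ stays bounded and $\bar\lambda w_K$ does not. ∎

## IV. Sources of Widely Different Power

We now let $\Sigma$ vary with $N$ and allow repeated signal eigenvalues. The relevant measure of imbalance turns out to be
$$\kappa=\frac{\sqrt{\lambda_1\lambda_2}}{\lambda_K}.$$
We show that $N/\kappa\to\infty$ always suffices for the joint estimator, and that it is necessary in two natural families.

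### A. Error Bounds for All Spectra

*Proposition 5:* Fix $\gamma\in(0,1)$. Uniformly over all spectra with $\lambda_{K+1}\le(1-\gamma)\lambda_K$,
$$\mathcal E_2(R_G)=\mathcal O_P(1/N),\qquad \mathcal E_2(R_J)=\mathcal O_P(\kappa/N).$$

*Proof:* Scale so that $\lambda_K=1$. Put $\delta=\sqrt{\lambda_2/\lambda_1}$ and, with suprema over unit vectors,
$$\eta=\max\Big\{\sup_\theta\|h(\theta)\|,\ \ \delta^{-1/2}\sup_{\|\theta-e_1\|\le6\sqrt K\delta}\|h(\theta)-h(e_1)\|\Big\},$$
$$\zeta=\eta\sqrt\delta,\qquad \varepsilon=\eta\sqrt\kappa=\zeta\sqrt{\lambda_1}\ \ge\ \eta .$$
By (3), $\mathrm E\,\eta=\mathcal O(N^{-1/2})$ uniformly. We prove the deterministic bounds $\mathcal E_2(R_G)\le C\eta^2$ and $\mathcal E_2(R_J)\le C\varepsilon^2$, where constants depend only on $K$ and $\gamma$. Since $\mathcal E_2\le K$, we may assume that $\eta$, respectively $\varepsilon$, is below a small constant. Let $\tau\le1$ be the least eigenvalue of $R^T\Sigma R=\Delta\Theta^T\Theta\Delta$.

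*1) A sufficient condition.* We claim that, for either estimator and small $\nu$,
$$\tau\ge1-\gamma/2\quad\text{and}\quad\|Hc\|\le\nu\|\Theta c\|\ \text{ for all }c\qquad\Longrightarrow\qquad\|Y\|\le C\nu.\tag{12}$$
Indeed, $\Theta c=\Sigma^{1/2}r$ for some $r\in\operatorname{span}R$, so
$$\|\Theta_2c\|^2\le(1-\gamma)\|r\|^2\le(1-\gamma/2)\|\Theta c\|^2 .$$
Hence $\Theta_1$ and $V$ are invertible, and $\|H\Theta_1^{-1}\|\le\nu':=\nu\sqrt{2/\gamma}$. Since $\Theta_2\Theta_1^{-1}=\Lambda_2^{1/2}Y\Lambda_1^{-1/2}$, equation (5) reads
$$Y=\Lambda_2^{1/2}\big(\Lambda_2^{1/2}Y\Lambda_1^{-1/2}+H_2\Theta_1^{-1}\big)\big(I+H_1\Theta_1^{-1}\big)^{-1}\Lambda_1^{-1/2}.$$
Thus $(1-\nu')\|Y\|\le(1-\gamma)\|Y\|+\nu'$, which proves (12).

*2) The greedy estimator.* For $l<k$, triangularity of $S$ gives $\theta_k^T(\theta_l+h(\theta_l))=0$. So $|\theta_k^T\theta_l|\le\eta$ and $\Theta^T\Theta\succeq(1-K\eta)I$. The Courant–Fischer theorem and the optimality of $r_k$ give $(1+\eta)\sigma_k\ge(1-\eta)\sqrt{\lambda_k}$. Hence $\tau\ge1-C\eta$, and (12) applies with $\nu=C\eta$.

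*3) The joint estimator: noise bounds.* Let $R=R_J$, with signs chosen so that $e_1^Tr_k\ge0$. Comparison with a matrix attaining equality in (8) gives $\sum_k\sigma_k\ge(1-2\eta)K\sqrt{\bar\lambda}$. Together with $\sum_k\sigma_k^2\le K\bar\lambda$, this yields $\sum_k(\sigma_k-\sqrt{\bar\lambda})^2\le4K\eta\bar\lambda$. Therefore
$$\frac{\lambda_1}{4K}\le\sigma_k^2\le\lambda_1,\qquad \sum_k\sigma_k^2\ge(1-4\eta)\lambda_1.\tag{13}$$

Let $v$ be a unit eigenvector of $R^T\Sigma R$ for $\tau$, and put $w=Rv$. Let $w'$ maximize $w'^T\Sigma w'$ over unit vectors orthogonal to $\operatorname{span}R$, and call the maximum $\mu$. The matrix
$$R'=R+(w'-w)v^T$$
has orthonormal columns $r_k'$. We claim that there is a vector $h_0$ such that, for all $r$ on the segments $[r_k,r_k']$ and all $c\in\mathbb R^K$,
$$\|h(\Sigma^{1/2}r)-h_0\|\le C\zeta,\qquad \|h_0\|\,\Big|\sum_kc_k\Big|\le\eta\|\Theta c\|+C\zeta\|c\|,\qquad \|h_0\|\,\Big|\sum_kv_k\Big|\le C\zeta.\tag{14}$$

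If $\delta$ exceeds a small constant $\delta_0(K)$, take $h_0=0$. Otherwise take $h_0=h(e_1)$. By (13) and $\sigma_k^2\le\lambda_1(e_1^Tr_k)^2+\lambda_2$,
$$e_1^Tr_k\ge\frac1{3\sqrt K},\qquad (e_1^Tw')^2\le4\eta+K\delta^2 .$$
Also $(e_1^Tw)^2\le\tau/\lambda_1\le\delta^2$. So every $r$ on the segments has $e_1^Tr\ge1/(6\sqrt K)$ and $\|r\|\le1$, and the direction of $\Sigma^{1/2}r$ is within $6\sqrt K\delta$ of $e_1$. This proves the first bound in (14). It also gives $|\sum_kc_k|\le\|\Theta c\|+C\delta\|c\|$, which proves the second.

For the third, note that
$$S_{kl}=\sigma_k\,\theta_k^T\big(\theta_l+h(\theta_l)\big)=\sigma_k\big(\theta_k^T\theta_l+e_1^Th_0+\mathcal O(\zeta)\big),\qquad \theta_k^T\theta_l\ge\tfrac12 .$$
Symmetry of $S$ forces $\sigma_k/\sigma_l=1+\mathcal O(\zeta)$. Hence $\Theta v=\Sigma^{1/2}w/\sigma_1+\mathcal O(\zeta)$ has norm $\mathcal O(\delta+\zeta)$, and the third bound follows from the second.

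In particular, (14) implies
$$\|Hc\|\le\eta\|\Theta c\|+C\zeta\|c\|,\qquad\|Hv\|\le C\zeta.\tag{15}$$

*4) The joint estimator: exchange of the weakest direction.* For a unit vector $y\perp\operatorname{span}R$, Proposition 1 gives $y^T\Sigma R=-y^T\Sigma^{1/2}H\Delta$. By (15) with $c=\Delta v$,
$$|y^T\Sigma w|\le C\varepsilon\sqrt\mu.\tag{16}$$

Suppose $\mu>\tau$, and let $\sigma_k'=\|\Sigma^{1/2}r_k'\|$. Then $\|\Sigma^{1/2}(w'-w)\|\le2\sqrt\mu$, so $|\sigma_k'-\sigma_k|\le2\sqrt\mu$. Since $w^T\Sigma r_k=\tau v_k$,
$$\sigma_k'^2-\sigma_k^2=v_k^2\big(\mu-\tau-2w'^T\Sigma w\big)-2v_k\sigma_k\,w'^T\Sigma^{1/2}h(\theta_k).$$
Divide by $\sigma_k+\sigma_k'$ and sum over $k$. Using (13), (15), (16) and $2\sigma_k/(\sigma_k+\sigma_k')=1+\mathcal O(\sqrt{\mu/\lambda_1})$, we obtain
$$\sqrt{\lambda_1}\,\sum_k(\sigma_k'-\sigma_k)\ \ge\ \tfrac12(\mu-\tau)-C\varepsilon\sqrt\mu-C\eta\mu .$$
By (2) and the first and third bounds in (14), the sum of the $\psi$ terms changes by at most $C\zeta\sqrt\mu$ between $R$ and $R'$. Since $\Phi(R')\le\Phi(R)$, we get $\mu-\tau\le C\varepsilon(\sqrt\mu+\mu)$. Therefore $\mu\le\tau+C\varepsilon$, which holds trivially also when $\mu\le\tau$.

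The space spanned by $w$ and $(\operatorname{span}R)^\perp$ has dimension $D-K+1$. It therefore contains a unit vector of variance at least $\lambda_K=1$. By (16),
$$1\le\max(\tau,\mu)+C\varepsilon\le\tau+C\varepsilon .$$
Finally, $\|\Theta c\|^2\ge\tau\|c\|^2/\lambda_1$, so (15) gives $\|Hc\|\le C\varepsilon\|\Theta c\|$. We conclude by (12). ∎

### B. Failure Below the Threshold

*1) Case of one strong source:* Let $\lambda_1\to\infty$ with the other eigenvalues fixed, so that $\kappa\asymp\sqrt{\lambda_1}$. Write $B_{\rm opt}=\operatorname{sgn}(X^TR_J)$ for the optimal binary matrix of [1].

*Proposition 6:* For large $\lambda_1$, with probability at least $(1-C/\sqrt{\lambda_1})^N$, the matrix $XB_{\rm opt}$ has rank one, and every $K$-dimensional subspace containing its column space is spanned by a solution of $\mathcal P_J$. The constant $C$ does not depend on $N$ or $\lambda_1$.

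*Proof:* Let $t=1/(16K^{3/2})$. A sample violates $\|x-e_1e_1^Tx\|<t|e_1^Tx|$ only if $|e_1^Tz|\le t^{-1}\sqrt{\lambda_2/\lambda_1}\,\|z\|$. This has probability at most $C/\sqrt{\lambda_1}$. Suppose that no sample violates it.

Then $\|X^TR\|_1/\sum_n|e_1^Tx_n|$ is within $Kt$ of $\sum_k|e_1^Tr_k|$, whose maximum is $\sqrt K$. At an optimum, therefore, $\sum_k|e_1^Tr_k|\ge\sqrt K-2Kt$, and
$$\sum_k\big(|e_1^Tr_k|-K^{-1/2}\big)^2\le4\sqrt K\,t=\frac1{4K}.$$
So $|e_1^Tr_k|>t$ for all $k$, and each column of $B_{\rm opt}$ is $\pm\operatorname{sgn}(X^Te_1)$.

Put $q=X\operatorname{sgn}(X^Te_1)$. The optimal value is $\sum_k\pm q^Tr_k\le\sqrt K\|q\|$. Any $K$-dimensional subspace containing $q$ has an orthonormal basis with $q^Tr_k=\|q\|/\sqrt K$ for all $k$. This basis has metric at least $\sqrt K\|q\|$, so it is optimal. ∎

The probability is bounded away from zero if $N=\mathcal O(\kappa)$, and it tends to one if $N=o(\kappa)$. On this event the criterion determines a single direction, and an optimal subspace may contain the pure-noise direction $e_D$.

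*2) Case of $K-1$ strong sources:* Let $K\ge3$ and $\Sigma=\operatorname{diag}(PI_{K-1},\Sigma_0)$, where $\Sigma_0=\operatorname{diag}(\lambda_K,\dots,\lambda_D)$ is fixed. Now $\kappa\asymp P$. Put
$$b=\sqrt{\frac{K-1}K},\qquad c_K=1-\frac{2(K-1)}\pi\arcsin\frac1{K-1}>0 .$$

*Proposition 7:* If $N\to\infty$ and $N/P\to t\in[0,\infty)$, then $R_JR_J^T$ converges in distribution to $\operatorname{diag}(I_{K-1},ww^T)$, where
$$w=\arg\max_{\|y\|=1}\Big\{\frac{m\sqrt t}{2b\sqrt{c_K}}\ y^T\Sigma_0y+y^T\xi\Big\},\qquad \xi\sim\mathcal N(0,\Sigma_0).\tag{17}$$
In particular, $R_J$ is inconsistent for every finite $t$, and $w=\xi/\|\xi\|$ when $t=0$.

*Proof:* Split $R$ into its first $K-1$ rows $U$ and its remaining rows $W$, with columns $u_k$ and $\omega_k$. We regard the $u_k$ as vectors of $\mathbb R^D$ when they are arguments of $\psi$ or $g$. Let $\tilde g$ denote the last $D-K+1$ coordinates of $g$.

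Uniformly in $R$, $\Phi(R)/\sqrt P\to\sum_k\|u_k\|$. The limit is at most $Kb$, with equality exactly on
$$\mathcal U=\{U:\ UU^T=I,\ \|u_k\|=b\ \text{for all }k\}.$$
For $U\in\mathcal U$, we have $U^TU=I-vv^T$ with $v_k^2=1/K$. Hence $W=wv^T$ for a unit vector $w$, and $RR^T=\operatorname{diag}(I,ww^T)$. Every limit point of $R_J$ has this form.

Since $N=\mathcal O(P)$, (2) and the uniform continuity of $g$ give
$$\Phi(R)=\sqrt P\sum_k\big[\|u_k\|+\psi(u_k)\big]+\frac1{\sqrt N}\sum_k\Big[\frac{\sqrt t\ \omega_k^T\Sigma_0\omega_k}{2\|u_k\|}+\omega_k^T\Sigma_0^{1/2}\tilde g\Big(\frac{u_k}{\|u_k\|}\Big)\Big]+o(N^{-1/2}),\tag{18}$$
uniformly over all $R$ with $\min_k\|u_k\|\ge b/2$.

First compare $R_J$ with matrices whose top block lies in $\mathcal U$, and multiply (18) by $\sqrt{N/P}$. As in Proposition 2, the limiting $U$ maximizes $\sum_k\theta_k^Tg(\theta_k)$ over $\mathcal U$, where $\theta_k=u_k/b$. For $k\ne l$,
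$$\theta_k^T\theta_l=-\frac{\operatorname{sgn}(v_kv_l)}{K-1},$$
so no two of these vectors are parallel. The uniqueness argument of Proposition 2 therefore applies. By fact (iii) with $p=K-1$, the maximizer is independent of $\tilde g$ on the sphere of the strong subspace.

Next compare $R_J$ with the matrices obtained by replacing $W$ by $OW$, with $O$ orthogonal. The first sum in (18) is unchanged. So the limiting $w$ maximizes
$$\frac{\sqrt t}{2b}\,y^T\Sigma_0y+y^T\Sigma_0^{1/2}\sum_kv_k\tilde g(\theta_k)$$
over unit vectors $y$. By (4), given $U$, the last sum is $\mathcal N(0,m^{-2}c_KI)$. Rescaling gives (17), whose maximizer is unique by fact (iv). Reordering or negating columns, or negating $v$, does not affect $ww^T$.

Finally, if $w$ is an eigenvector of $\Sigma_0$, the first-order condition in (17) makes $\xi$ parallel to it. For the leading eigenvector this has probability zero, which proves inconsistency. ∎

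For Gaussian data, $\xi$ is distributed as one snapshot with the strong sources removed. Thus, when $1\ll N\ll P$, the optimal algorithm locates the weak source exactly as well as a single such snapshot would. On the same record, the greedy algorithm has error $\mathcal O_P(1/N)$.

## V. Numerical Illustrations

The values below are evaluations of our formulas, not simulations.

### Illustration 1 - Clean Data

The ratio $\Gamma_{KK}/\lambda_K$ is the factor by which joint optimization inflates the asymptotic error variance along the weakest signal direction. For $K=2$, $\mathcal M$ consists of the frames at $45^\circ$ to the eigenvectors, and (7) gives
$$\Gamma_{22}=\frac2\pi(\lambda_1+\lambda_2)\arctan\sqrt{\lambda_2/\lambda_1}.$$
For $K=3$ with $\lambda_2\to\lambda_1$, we use (11).

| $\lambda_1/\lambda_K$ | $K=2$ | $K=3$, $\lambda_2\to\lambda_1$ | Bound in (9) |
|---|---|---|---|
| 10 dB | 2.1 | 3.1 | 4.3 |
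| 20 dB | 6.4 | 23.1 | 37.0 |
| 40 dB | 63.7 | 2223 | 3634 |

For Gaussian data, the loss relative to the SVD is larger by a further factor of $\pi/2$.

### Illustration 2 - One Outlier

Let $K=2$ and place a small mass $\epsilon$ at $u=(0,u_2)$, $u_2>0$, with noise part $s$. By the proof of Proposition 4, the joint subspace tilts to first order by
$$Y_{j2}=\frac{\epsilon s_j}{\lambda_2-\lambda_j}\cdot\frac{\sqrt{\lambda_1+\lambda_2}}m .$$
For the greedy subspace the last factor is $\sqrt{\lambda_2}/m$. With a 20 dB imbalance, the same outlier therefore moves the weak direction of the optimal subspace about ten times as far.

## VI. Conclusions

For elliptical data with distinct signal eigenvalues, the jointly optimal $L_1$ subspace is asymptotically less accurate than the cheaper greedy subspace and has higher worst-case outlier sensitivity. Both gaps grow without bound with the imbalance of the sources. The small clean-data loss that [1] observed for one component therefore does not extend to several components of unequal power.

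These results concern global maximizers in fixed dimension and infinitesimal contamination. They leave open the comparison for non-elliptical sources and for a fixed fraction of outliers. Within this scope, they favor $K$ successive runs of the exact single-component algorithm of [1] over one run of its joint algorithm.
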